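\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{T}}

\begin{document}

\title{A Short Convergence Proof for Optimization\\ with Decision-Dependent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns stochastic optimization problems in which the decision shifts the distributions in both the objective function and the linear constraints. Wang, Liu, Parisini, Zavlanos, and Johansson showed that, if the shifts are small enough, there is a unique equilibrium point and repeated constrained minimization converges to it linearly. Their proof relies on the sensitivity theory of nonlinear programs. We prove the same theorem by adding two first-order optimality conditions and completing a square. The argument needs no multipliers, active sets, or derivatives of the solution map. It also gives the best possible contraction factor, as a planar example shows. Moreover, the same estimate shows that repeated dual ascent converges for all small step sizes whenever this factor is below one. Finally, we give a short derivation of a bound on the distance between equilibrium and optimal points.
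\end{abstract}

\section{Introduction}

A decision computed from data often changes the data that are observed afterwards. A price, for instance, affects the demand from which the next price is estimated. Performative prediction \cite{perdomo} models this feedback by a map from decisions to distributions that is Lipschitz continuous in the Wasserstein distance, and asks whether retraining settles at an equilibrium.

Wang et al.\ \cite{wang} extended the model to linear constraints whose right-hand side also responds to the decision. Their main result \cite[Theorem~1]{wang} is a condition under which the equilibrium point exists, is unique, and is reached at a linear rate by repeated constrained minimization (RCM).\footnote{All statements and numbers quoted from \cite{wang} refer to the arXiv version.} The proof perturbs the objective function and the constraints one after the other, and imports a lemma for each step. The first lemma is the contraction estimate of \cite{perdomo}. The second is a sensitivity bound of Suboti\'c, Hauswirth, and D\"orfler \cite{subotic}, and it carries most of the work. To obtain it, one applies the implicit function theorem to the Karush--Kuhn--Tucker (KKT) system, inverts a block matrix, and bounds an oblique projection. One then treats weakly active constraints through a family of equality-constrained problems, using an earlier sensitivity theorem, and passes from local to global bounds.

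In this paper we replace both lemmas by one direct computation. Any two feasible sets of the problem are translates of each other, so a minimizer over one, once shifted, is a test point for the other. Adding the two resulting inequalities and completing a square proves the theorem with its original hypotheses and rate. Appendices~\ref{app:lemma} and~\ref{app:RCM} contain the entire proof. Omitting its last estimate gives the exact worst-case rate of RCM, which answers the question in \cite[Remark~1]{wang} of relaxing the condition when both distributions move. As complements, we revisit the other two theorems of \cite{wang}. For repeated dual ascent (RDA), we prove linear convergence under a weaker condition, and we show that the estimate stated in \cite{wang} needs a constant prefactor. For the distance between equilibrium and optimal points, we remove the sensitivity analysis from the proof.

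The closest earlier work is on quasi-variational inequalities with a moving set, where shifting test points is a standard device. For a fixed strongly monotone operator with condition number $\chi$, Nesterov and Scrimali \cite{nesterovscrimali} obtain a contraction when the set moves with Lipschitz constant below $1/\chi$. This does not reach the threshold $1/\sqrt{\chi}$ of \cite{wang}. For a fixed gradient operator, Wachsmuth \cite[Lemma~3.5 and Theorem~3.7]{wachsmuth} proves existence and uniqueness below $2\sqrt{\chi}/(1+\chi)$, and shows by a planar example that this value is sharp. He also remarks that small perturbations of gradients can be treated. His proof changes variables to obtain a strongly monotone variational inequality, and does not analyze the iteration. When the objective function is fixed, our threshold is his, and our completion of the square is a form of his estimate. What we add is to apply it directly to two minimizers, in a form that absorbs the shift of the objective function in the same step.

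Within decision-dependent optimization, the translation vector that we use appears in a later paper of Wang et al.\ \cite[Lemma~1]{wangpgd}. There it compares Euclidean projections in the analysis of a projected gradient method, under conditions stronger than that of \cite[Theorem~1]{wang}. Our remaining ingredient is the classical Lipschitz bound for a gradient step; see, e.g., \cite{polyak}.

Section~\ref{sec:problem} states the problem and one preliminary estimate. Section~\ref{sec:alg} presents the convergence results, and Section~\ref{sec:relation} compares equilibrium and optimal points. Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\section{Problem Setup}\label{sec:problem}

This section recalls the model of \cite{wang}. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. Inequalities between vectors hold componentwise.

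\subsection{Main Definitions}

Let $l:\mathbb{R}^n\times\mathbb{R}^{d_z}\to\mathbb{R}$ be a twice continuously differentiable loss, and let $G\in\mathbb{R}^{d_w\times n}$. Each decision $a\in\mathbb{R}^n$ induces a distribution $\mathcal{D}(a)$ on $\mathcal{Z}\subseteq\mathbb{R}^{d_z}$ and a distribution $\mathcal{D}_g(a)$ on $\mathbb{R}^{d_w}$. The expectations
\[
 f_a(x)=\mathop{\mathbb{E}}_{z\sim\mathcal{D}(a)}[l(x,z)],\qquad
 \xi(a)=\mathop{\mathbb{E}}_{w\sim\mathcal{D}_g(a)}[w]
\]
are assumed to exist and be finite. The problem of interest is
\begin{equation}\label{eq:problem}
 \min_x\ f_x(x)\quad\text{s.t.}\quad Gx\le\xi(x).
\end{equation}

\begin{definition}[Optimal and Equilibrium Points]
An optimal point $x_o$ is a solution of \eqref{eq:problem}. An equilibrium point is a vector $x_s$ that minimizes $f_{x_s}(x)$ subject to $Gx\le\xi(x_s)$.
\end{definition}

\subsection{Assumptions and a Preliminary Estimate}

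The earth mover's distance $W_1(P,Q)$ is the infimum of $\mathbb{E}\|z-z'\|$ over all couplings of $z\sim P$ and $z'\sim Q$. We work under the four assumptions of \cite{wang}.

\begin{assumption}\label{as:convex}
For each $z\in\mathcal{Z}$, the function $l(\cdot,z)$ is $\gamma$-strongly convex, where $\gamma>0$.
\end{assumption}

\begin{assumption}\label{as:smooth}
On $\mathbb{R}^n\times\mathcal{Z}$, the gradient $\nabla_x l$ is $\beta_x$-Lipschitz in $x$ and $\beta_z$-Lipschitz in $z$.
\end{assumption}

\begin{assumption}\label{as:maps}
For all $a,b\in\mathbb{R}^n$,
\begin{align*}
 W_1(\mathcal{D}(a),\mathcal{D}(b))&\le\epsilon\|a-b\|,\\
 W_1(\mathcal{D}_g(a),\mathcal{D}_g(b))&\le\epsilon_g\|a-b\|.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:rank}
The rows of $G$ are linearly independent.
\end{assumption}

Each $f_a$ is $\gamma$-strongly convex. Its gradient is the expectation of $\nabla_x l$ by dominated convergence, since difference quotients of a convex function are monotone. We abbreviate $\sigma=\sqrt{\lambda_{\min}(GG^\tr)}$ and
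\[
 \delta=\epsilon\beta_z,\qquad
 \theta=\frac{\epsilon_g}{\sigma},\qquad
 m=\frac{\beta_x+\gamma}{2}.
\]
The next lemma rewrites the assumptions in the form we need. It concerns arbitrary points and involves no minimization. It is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:basic}
Let Assumptions~\ref{as:convex}--\ref{as:rank} hold. For $a,b,x,y\in\mathbb{R}^n$, put
\begin{gather*}
 d=x-y,\qquad p=\nabla f_a(x)-\nabla f_b(y),\\
 h=G^\tr(GG^\tr)^{-1}\bigl(\xi(a)-\xi(b)\bigr).
\end{gather*}
Then $\|h\|\le\theta\|a-b\|$ and
\begin{equation}\label{eq:basic}
 \|md-p\|\le(m-\gamma)\|d\|+\delta\|a-b\|.
\end{equation}
\end{lemma}

\section{Convergence to Equilibrium Points}\label{sec:alg}

In this section we treat the two algorithms of \cite{wang}. The analysis of the first also establishes that the equilibrium point exists and is unique.

\subsection{Repeated Constrained Minimization}

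RCM is the iteration $x_{t+1}=T(x_t)$, where
\[
 T(a)=\mathop{\rm arg\,min}_x\,\{f_a(x):Gx\le\xi(a)\}.
\]
The feasible set is a polyhedron, nonempty because $G$ is onto, and $f_a$ is strongly convex. Hence $T$ is well defined, and its fixed points are the equilibrium points. The following is \cite[Theorem~1]{wang}, including the rate obtained in its proof. The new proof is given in Appendix~\ref{app:RCM}.

\begin{theorem}\label{thm:RCM}
Let Assumptions~\ref{as:convex}--\ref{as:rank} hold, and put $L_{x^*}=\sqrt{\beta_x/(\gamma\lambda_{\min}(GG^\tr))}$. If
\begin{equation}\label{eq:old}
 q_0:=\frac{\epsilon\beta_z}{\gamma}+L_{x^*}\epsilon_g<1,
\end{equation}
then there is exactly one equilibrium point $x_s$, and from every $x_0$ the RCM iterates satisfy
\[
 \|x_t-x_s\|\le q_0^{\,t}\,\|x_0-x_s\|.
\]
\end{theorem}

The proof shows that every ratio $k=\|T(a)-T(b)\|/\|a-b\|$ satisfies
\begin{equation}\label{eq:quad}
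 (\gamma k-\delta)(\beta_xk+\delta)\le m^2\theta^2,
\end{equation}
and then weakens \eqref{eq:quad} to $k\le q_0$. Solving \eqref{eq:quad} exactly gives more; see Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:sharp}
Let Assumptions~\ref{as:convex}--\ref{as:rank} hold, and let $q$ be the largest real $k$ for which \eqref{eq:quad} is an equality. Then $T$ is $q$-Lipschitz and $q\le q_0$. Moreover, $q<1$ if and only if
\begin{equation}\label{eq:new}
 \Gamma:=(\gamma-\delta)(\beta_x+\delta)-m^2\theta^2>0.
\end{equation}
In that case the conclusions of Theorem~\ref{thm:RCM} hold with $q$ in place of $q_0$.
\end{corollary}

For instance, if $\gamma=1$, $\beta_x=4$, and $\delta=1/2$, then \eqref{eq:old} requires $\theta<1/4$, whereas \eqref{eq:new} requires only $\theta<3/5$. The following example shows that neither $q$ nor \eqref{eq:new} can be improved.

\begin{example}\label{ex:sharp}
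Fix any values of the constants with $q>0$, and let $e_1,e_2$ be the standard basis of $\mathbb{R}^2$. Put
\[
 \tau=\frac{(m-\gamma)q+\delta}{m},\qquad u=\frac{\theta e_1+\tau e_2}{q}.
\]
The equation defining $q$ reads $q^2-\tau^2=\theta^2$, so $\|u\|=1$. Let $R$ be a reflection with $Ru=e_2$. The symmetric matrix $H=mI-(m-\gamma)R$ has eigenvalues $\gamma$ and $\beta_x$. Take
\[
 l(x,z)=\tfrac12x^\tr Hx-\beta_z z\langle e_2,x\rangle,\qquad G=-\sigma e_1^\tr,
\]
and let $\mathcal{D}(a)$ and $\mathcal{D}_g(a)$ be the point masses at $\epsilon\langle u,a\rangle$ and $-\epsilon_g\langle u,a\rangle$. Assumptions~\ref{as:convex}--\ref{as:rank} hold with the chosen constants.

For $a=su$ with $s\ge0$, the constraint is $\langle e_1,x\rangle\ge\theta s$. It is active at $x=qsu$, where
\[
 \nabla f_a(x)=s(mqu-m\tau e_2)=sm\theta e_1.
\]
This is a nonnegative multiple of the inward normal, so $T(su)=qsu$. Thus $0$ is an equilibrium point, and $x_0=u$ gives $x_t=q^tu$. If $q<1$, the rate is attained. If $q=1$, there is a ray of equilibrium points. If $q>1$, RCM diverges.
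\end{example}

\begin{remark}
For $\epsilon_g=0$, condition \eqref{eq:new} is the condition $\epsilon\beta_z<\gamma$ of \cite{perdomo}. For $\epsilon=0$, it is the uniqueness threshold $\theta<2\sqrt{\gamma\beta_x}/(\gamma+\beta_x)$ of \cite{wachsmuth}. The tightness example in \cite{wang} has $\epsilon=0$ and $\beta_x=\gamma$, in which case \eqref{eq:old} and \eqref{eq:new} coincide.
\end{remark}

\subsection{Repeated Dual Ascent}

RDA uses only unconstrained minimizations. Let $X(a,\lambda)$ be the minimizer of $f_a(x)+\lambda^\tr Gx$ over $\mathbb{R}^n$. Given $x_0$, $\lambda_1$, and a step size $\eta>0$, the updates for $t\ge1$ are
\begin{gather*}
 x_t=X(x_{t-1},\lambda_t),\qquad \bar y_t=X(x_t,\lambda_t),\\
 \lambda_{t+1}=\bigl[\lambda_t+\eta(G\bar y_t-\xi(x_t))\bigr]_+,
\end{gather*}
where $[\cdot]_+$ is the projection onto the nonnegative orthant. Since the constraints are linear, an equilibrium point $x_s$ has a KKT multiplier $\lambda_s\ge0$, that is,
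\begin{equation}\label{eq:KKT}
 x_s=X(x_s,\lambda_s),\qquad \lambda_s^\tr(Gx_s-\xi(x_s))=0.
\end{equation}
The next result, proved in Appendix~\ref{app:RDA}, shows that RDA needs no stronger condition than RCM.

\begin{theorem}\label{thm:RDA}
Let Assumptions~\ref{as:convex}--\ref{as:rank} and \eqref{eq:new} hold. There are constants $\bar\eta,c,C>0$ with $c\bar\eta<1$, depending only on $\gamma,\beta_x,\delta,\theta$, and $G$, such that
\begin{multline}\label{eq:RDA}
 \|\lambda_{t+1}-\lambda_s\|^2+\|x_t-x_s\|^2\\
 \le C(1-c\eta)^t\bigl(\|\lambda_1-\lambda_s\|^2+\|x_0-x_s\|^2\bigr)
\end{multline}
for all $\eta\in(0,\bar\eta]$, all initial values, and all $t\ge1$.
\end{theorem}

With $\nu=\|G\|_2/\gamma$ and $\rho=\delta/\gamma$, the hypotheses of \cite[Theorem~2]{wang} read
\begin{equation}\label{eq:oldRDA}
 (\delta\nu+\epsilon_g)(1+\rho\nu+\nu^2)<\frac{2\sigma^2}{\beta_x},\quad \rho(1+\rho\nu)<1.
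\end{equation}
Since $1+\nu^2\ge2\nu$ and $\nu\ge\sigma/\gamma$, the first inequality gives $(\beta_x/\gamma)(\rho+\theta)<1$. This implies \eqref{eq:old} and hence \eqref{eq:new}. Theorem~\ref{thm:RDA} therefore covers all of these problems, and it needs no positive lower bound on the step size.

The estimate stated in \cite[Theorem~2]{wang} differs from \eqref{eq:RDA} in having explicit constants, a weight $\alpha>0$ on the primal errors, and no prefactor. We do not recover that form, and in fact it fails.

\begin{example}
Let $l(x,z)=x^2/2+xz$ on $\mathbb{R}\times\mathbb{R}$, let $\mathcal{D}(a)$ be the point mass at $0.6a$, and impose the fixed constraint $x\le0$. Then \eqref{eq:oldRDA} reads $1.56<2$ and $0.96<1$, and $x_s=\lambda_s=0$. From $x_0=1$ and $\lambda_1=0.4$ we get $x_1=-1$, $\bar y_1=0.2$, and $\lambda_2=0.4+0.2\eta$. Hence $\lambda_2^2+\alpha x_1^2>\lambda_1^2+\alpha x_0^2$ for every $\alpha$ and every $\eta>0$.
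\end{example}

\section{Comparing Equilibrium and Optimal Points}\label{sec:relation}

An equilibrium point need not solve \eqref{eq:problem}. To bound its distance from a solution, we add an assumption that is also made in \cite{perdomo,wang}.

\begin{assumption}\label{as:Lz}
For each $x$, the function $l(x,\cdot)$ is $L_z$-Lipschitz.
\end{assumption}

The proof of the following bound, in Appendix~\ref{app:dist}, is the strong convexity argument of \cite[Theorem~4.3]{perdomo} applied to the Lagrangian.

\begin{theorem}\label{thm:dist}
Let Assumptions~\ref{as:convex}--\ref{as:maps} and~\ref{as:Lz} hold. Every optimal point $x_o$ and every equilibrium point $x_s$ with multiplier $\lambda_s$ satisfy
\[
 \|x_o-x_s\|\le\frac{2(L_z\epsilon+\epsilon_g\|\lambda_s\|)}{\gamma}.
\]
\end{theorem}

The bound in \cite[Theorem~3]{wang} has $\epsilon_g\sqrt{d_w}$ in place of $\epsilon_g$ and an extra factor $(1-L_{x^*}\epsilon_g\sqrt{d_w})^{-2}$. Its derivation applies when $L_{x^*}\epsilon_g\sqrt{d_w}<1$. Theorem~\ref{thm:dist} implies it throughout that range, and itself requires no smallness condition.

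\section{Conclusion}\label{sec:conclusion}

We derived the existence and uniqueness of the equilibrium point, and the linear convergence of RCM, from two optimality conditions and one completed square. The same computation gave the exact worst-case rate of RCM and the convergence of RDA for small step sizes. We also bounded the distance to optimal points without sensitivity analysis. The contraction argument uses the full row rank of $G$ to make the feasible sets translates of one another, so weaker constraint qualifications would need a further idea.

\appendix

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:lemma}

The eigenvalues of $\nabla_x^2l(x,z)$ lie in $[\gamma,\beta_x]$, hence within $m-\gamma$ of $m$. So $mx-\nabla_xl(x,z)$ is $(m-\gamma)$-Lipschitz in $x$, and it is $\beta_z$-Lipschitz in $z$. Averaging over a coupling of $z\sim\mathcal{D}(a)$ and $z'\sim\mathcal{D}(b)$ gives
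\[
 \|md-p\|\le(m-\gamma)\|d\|+\beta_z\,\mathbb{E}\|z-z'\|.
\]
Likewise, $\|h\|\le\sigma^{-1}\mathbb{E}\|w-w'\|$ for any coupling of $w\sim\mathcal{D}_g(a)$ and $w'\sim\mathcal{D}_g(b)$, because $\|G^\tr(GG^\tr)^{-1}\|_2=\sigma^{-1}$. Take the infimum over couplings and apply Assumption~\ref{as:maps}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:RCM}}\label{app:RCM}

Let $a\ne b$, $x=T(a)$, and $y=T(b)$, and define $d,p,h$ as in Lemma~\ref{lem:basic}. Since $Gh=\xi(a)-\xi(b)$, we have $G(y+h)\le\xi(a)$ and $G(x-h)\le\xi(b)$. First-order optimality of $x$ and $y$ therefore gives
\[
 \langle\nabla f_a(x),h-d\rangle\ge0,\qquad \langle\nabla f_b(y),d-h\rangle\ge0.
\]
Adding these yields $\langle p,d\rangle\le\langle p,h\rangle$. Hence
\begin{align*}
 m^2\|d\|^2-\|md-p\|^2&=2m\langle p,d\rangle-\|p\|^2\\
 &\le2m\langle p,h\rangle-\|p\|^2\le m^2\|h\|^2,
\end{align*}
where the last step is $\|mh-p\|^2\ge0$. Insert the two bounds of Lemma~\ref{lem:basic} and put $k=\|d\|/\|a-b\|$. This gives
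\[
 (mk)^2-\bigl((m-\gamma)k+\delta\bigr)^2\le m^2\theta^2,
\]
which is \eqref{eq:quad} after factoring the difference of squares.

If $k\ge\delta/\gamma$, the left side of \eqref{eq:quad} is at least $\gamma\beta_x(k-\delta/\gamma)^2$, and the right side is at most $\beta_x^2\theta^2$. Thus, in all cases,
\[
 k\le\frac{\delta}{\gamma}+\theta\sqrt{\frac{\beta_x}{\gamma}}=q_0.
\]
So $T$ is $q_0$-Lipschitz on $\mathbb{R}^n$. Since $q_0<1$, Banach's fixed-point theorem gives all the claims.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:sharp}}\label{app:cor}

Inequality \eqref{eq:quad} was derived without using \eqref{eq:old}. Its left side is a strictly convex quadratic in $k$ that is nonpositive at $k=0$. Its real solutions therefore form a closed interval that contains $0$ and has right endpoint $q$. Hence $T$ is $q$-Lipschitz, and $q<1$ exactly when $k=1$ violates \eqref{eq:quad}, which is \eqref{eq:new}. The last paragraph of Appendix~\ref{app:RCM}, applied to $k=q$, gives $q\le q_0$. Banach's theorem gives the final claim.\hfill$\square$

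\subsection{Proof of Theorem~\ref{thm:RDA}}\label{app:RDA}

As is usual for systems with two time scales \cite{kokotovic}, we combine the error of the slow variable with the residual of the fast one. Put
\[
 v_t=\|\lambda_t-\lambda_s\|,\quad r_t=\|\bar y_t-x_t\|,\quad \Delta_t=\|\lambda_{t+1}-\lambda_t\|.
\]
Constants implied by $O(\cdot)$ depend only on $\gamma,\beta_x,\delta,\theta$, and $G$. Note that \eqref{eq:new} forces $\rho<1$.

We first bound the residual. For $x=X(a,\lambda)$ and $y=X(b,\mu)$ we have $p=-G^\tr(\lambda-\mu)$. By \eqref{eq:basic}, $\gamma\|d\|\le\delta\|a-b\|+\|p\|$, so
\begin{equation}\label{eq:X}
 \|X(a,\lambda)-X(b,\mu)\|\le\rho\|a-b\|+\nu\|\lambda-\mu\|.
\end{equation}
In particular, $r_{t+1}\le\rho\|x_{t+1}-x_t\|$ and $\|x_{t+1}-\bar y_t\|\le\nu\Delta_t$. Thus $r_{t+1}\le\rho r_t+\nu\Delta_t$. With $\omega=(1-\rho)/(2\nu^2)$, convexity of the square gives
\begin{equation}\label{eq:fast}
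 \omega r_{t+1}^2\le\rho\,\omega r_t^2+\tfrac12\Delta_t^2.
\end{equation}

From now on, let $d,p,h$ be as in Lemma~\ref{lem:basic} for $(a,b,x,y)=(x_t,x_s,\bar y_t,x_s)$. Then $p=-G^\tr(\lambda_t-\lambda_s)$ and $\|a-b\|\le\|d\|+r_t$. By \eqref{eq:X}, $(1-\rho)\|d\|\le\rho r_t+\nu v_t$. Consequently,
\begin{equation}\label{eq:sizes}
 \|d\|+\|x_t-x_s\|+\|h\|=O(v_t+r_t).
\end{equation}
Completing the square as in Appendix~\ref{app:RCM}, and then using Lemma~\ref{lem:basic} and Young's inequality, we obtain
\begin{align*}
 2m\langle p,d-h\rangle&\ge m^2\|d\|^2-\|md-p\|^2-m^2\|h\|^2\\
 &\ge\Gamma\|d\|^2-O(r_t\|d\|+r_t^2)\\
 &\ge\tfrac12\Gamma\|d\|^2-O(r_t^2).
\end{align*}
Also $\sigma v_t\le\|p\|=O(\|d\|+r_t)$ by \eqref{eq:basic}. Hence there is a constant $c>0$ such that
\begin{equation}\label{eq:coercive}
 \langle p,d-h\rangle\ge cv_t^2-O(r_t^2).
\end{equation}

Next we bound the dual error. Feasibility and \eqref{eq:KKT} give $\lambda_s=[\lambda_s+\eta(Gx_s-\xi(x_s))]_+$. The ascent direction at step $t$ differs from $Gx_s-\xi(x_s)$ by $e=G(d-h)$. Since projections are firmly nonexpansive,
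\[
 v_{t+1}^2\le\langle\lambda_{t+1}-\lambda_s,\ \lambda_t-\lambda_s+\eta e\rangle.
\]
Using $2\langle\lambda_{t+1}-\lambda_s,\lambda_t-\lambda_s\rangle=v_{t+1}^2+v_t^2-\Delta_t^2$, we get
\begin{align}
 v_{t+1}^2&\le v_t^2-\Delta_t^2+2\eta\langle e,\lambda_t-\lambda_s\rangle+2\eta\|e\|\Delta_t\nonumber\\
 &\le v_t^2-\tfrac12\Delta_t^2-2\eta\langle p,d-h\rangle+2\eta^2\|e\|^2.\label{eq:slow}
\end{align}

Let $V_t=v_t^2+\omega r_t^2$. Add \eqref{eq:fast} and \eqref{eq:slow}, and apply \eqref{eq:sizes} and \eqref{eq:coercive}. For $\eta\le1$, this gives
\[
 V_{t+1}\le\bigl(1-2c\eta+O(\eta^2)\bigr)v_t^2+\bigl(\rho+O(\eta)\bigr)\omega r_t^2.
\]
Since $\rho<1$, there is a positive $\bar\eta\le1/(2c)$ such that $V_{t+1}\le(1-c\eta)V_t$ for all $\eta\le\bar\eta$. Then $V_t\le2(1-c\eta)^tV_1$. By \eqref{eq:sizes} and $v_{t+1}^2\le V_t$, the left side of \eqref{eq:RDA} is $O(V_t)$. Finally, two applications of \eqref{eq:X} show that $\|x_1-x_s\|$ and $\|\bar y_1-x_s\|$ are $O(v_1+\|x_0-x_s\|)$. Hence $V_1=O(v_1^2+\|x_0-x_s\|^2)$, and \eqref{eq:RDA} follows.\hfill$\square$

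\subsection{Proof of Theorem~\ref{thm:dist}}\label{app:dist}

By \eqref{eq:KKT}, the $\gamma$-strongly convex function $f_{x_s}(x)+\lambda_s^\tr(Gx-\xi(x_s))$ attains its minimum at $x_s$, with value $f_{x_s}(x_s)$. This value is at least $f_{x_o}(x_o)$, because $x_s$ is feasible for \eqref{eq:problem}. Evaluating the function at $x_o$ and using $Gx_o\le\xi(x_o)$ and $\lambda_s\ge0$, we obtain
\begin{align*}
 \frac{\gamma}{2}\|x_o-x_s\|^2
 &\le f_{x_s}(x_o)-f_{x_o}(x_o)+\lambda_s^\tr\bigl(\xi(x_o)-\xi(x_s)\bigr)\\
 &\le(L_z\epsilon+\epsilon_g\|\lambda_s\|)\,\|x_o-x_s\|.
\end{align*}
The last step averages over couplings, as in Appendix~\ref{app:lemma}. The claim is trivial if $x_o=x_s$, and otherwise follows on dividing by $\|x_o-x_s\|$.\hfill$\square$

\begin{thebibliography}{9}

\bibitem{perdomo}
J.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt, ``Performative prediction,'' in \emph{International Conference on Machine Learning}, 2020, pp.~7599--7609.

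\bibitem{wang}
Z.~Wang, C.~Liu, T.~Parisini, M.~M. Zavlanos, and K.~H. Johansson, ``Constrained optimization with decision-dependent distributions,'' arXiv:2310.02384, 2023. Journal version: \emph{IEEE Transactions on Automatic Control}, pp.~5176--5189, 2025.

\bibitem{subotic}
I.~Suboti\'c, A.~Hauswirth, and F.~D\"orfler, ``Quantitative sensitivity bounds for nonlinear programming and time-varying optimization,'' arXiv:2006.10693, 2020.

\bibitem{nesterovscrimali}
Yu.~Nesterov and L.~Scrimali, ``Solving strongly monotone variational and quasi-variational inequalities,'' \emph{Discrete and Continuous Dynamical Systems}, vol.~31, pp.~1383--1396, 2011. Also CORE Discussion Paper 2006/107.

\bibitem{wachsmuth}
G.~Wachsmuth, ``Elliptic quasi-variational inequalities under a smallness assumption: Uniqueness, differential stability and optimal control,'' arXiv:1909.02934, 2019.

\bibitem{wangpgd}
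Z.~Wang, C.~Liu, T.~Parisini, M.~M. Zavlanos, and K.~H. Johansson, ``Projected gradient descent for constrained decision-dependent optimization,'' arXiv:2508.08856, 2025.

\bibitem{polyak}
B.~T. Polyak, \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem{kokotovic}
P.~Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.

\end{thebibliography}

\end{document}
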